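# The Price of Regularizers and Sums in Online Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For the standard families of convex losses, adding a known convex regularizer leaves the regret bounds unchanged. We ask whether this is a general law, and whether the regret of a sum of losses is controlled by the regrets of its parts. A linear term alone can turn zero regret into $\sqrt T$ regret, so our baseline is the minimax regret under the worst linear term, plus a one-round Lipschitz term. For Lipschitz convex losses on a compact convex subset of $\mathbb R^d$ with full information, we show that the worst-case price is linear in $d$, up to logarithmic factors. For arbitrary sets of loss distributions, from stochastic to adversarial, summing and regularizing multiply the total baseline by at most $\mathcal O(d\log T)$. Conversely, once $T$ exceeds a fixed polynomial in $d$, there are two loss classes, depending on $d$ and $T$, that each have regret $\mathcal O(\sqrt{T/d}\,\log d)$ under *every* convex regularizer, while their sum has regret $\Omega(\sqrt{dT})$. The $\ell_1$ regularizer alone can cause the same jump over the baseline. We then give a condition under which there is *no price*. If each component has its own feedback and a learner whose guarantee tolerates announced, time-varying linear terms, a black-box algorithm attains the sum of their regrets in expectation, up to an arbitrarily small additive error.

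## 1 Introduction

In online composite optimization, a learner repeatedly selects a decision $\mathbf x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ and is charged $\phi_t(\mathbf x_t)$, where

$$\phi_t(\mathbf x)=f_t(\mathbf x)+r(\mathbf x).\tag{1}$$

The function $f_t$ is supplied by the environment, and the convex regularizer $r$ is known in advance [Xiao, 2009, Duchi et al., 2010]. Performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T\phi_t(\mathbf x_t)-\min_{\mathbf u\in\mathcal X}\sum_{t=1}^T\phi_t(\mathbf u).$$

Wang et al. [2024] study (1) in the Stochastically Extended Adversarial (SEA) model of Sachs et al. [2022]. For smooth functions that are convex, strongly convex or exp-concave, their bounds agree with those known for $r=0$. They conclude that the regularizer comes at no price in these bounds.

Each of the three cases is proved separately, and it is not clear whether they are instances of one principle. A fixed regularizer is also the simplest example of a loss component that is easy by itself. More generally, a loss may be a sum

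$$\phi_t(\mathbf x)=f_t^1(\mathbf x)+\dots+f_t^m(\mathbf x)+r(\mathbf x),\tag{2}$$

in which one component is curved, another changes slowly, and a third has little noise. The sum need not have any of these properties. This leads to the following question: *how much harder than its parts can a composite loss be, and when is it no harder at all?*

One trivial effect must be removed first. On $[0,1]$, the class $\{x,3x\}$ has zero regret, whereas adding $-2x$ produces the class $\{-x,x\}$, which has regret $\Theta(\sqrt T)$. We therefore measure each part under its worst linear term. With this baseline, our contributions are as follows.

- **An upper bound for all models.** For Lipschitz convex losses with full information, the minimax regret of (2) is at most $\mathcal O(d\log T)$ times the sum of the baselines of the components, each increased by a one-round Lipschitz term. This holds for any number of components and any sets of loss distributions (Theorem 1).
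- **A nearly matching lower bound for sums.** When $T$ is at least a fixed polynomial in $d$, a factor $\Omega(d/\log d)$ is necessary for two suitably constructed classes. This remains true when each class is measured under its worst *convex* regularizer (Theorem 2).
- **The same lower bound for one regularizer.** In the same range of $T$, adding a multiple of the $\ell_1$ norm to a single class can cost a factor $\Omega(d/\log d)$ over every linear term (Theorem 3). The no-price phenomenon is therefore not a general law.
- **A condition that removes the price.** Suppose that each component has its own feedback and a deterministic learner that tolerates linear terms announced before each round. If all components but one are Lipschitz, a black-box algorithm adds their regrets with leading constant one and no dependence on $d$ (Theorem 4). This yields SEA bounds for sums of components of different types (Corollary 2).

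## 2 Related work

We review four lines of work that are relevant to our question.

**Composite optimization and the SEA model.** Xiao [2009] and Duchi et al. [2010] obtain the usual rates for convex and strongly convex losses without linearizing the regularizer. Yang et al. [2024] treat exp-concave losses. Joulani et al. [2020] and Scroccaro et al. [2023] combine composite updates with optimism [Chiang et al., 2012, Rakhlin and Sridharan, 2013]. Bounds in terms of stochastic variance and adversarial variation are due to Sachs et al. [2022] and Chen et al. [2024]. They are extended to composite losses by Wang et al. [2024], and to unconstrained domains by, among others, Zhao et al. [2026]. These results concern particular families of losses. The universal algorithm of Wang et al. [2024] places $r$ in both the loss and the optimistic prediction, so that it cancels. That cancellation is the starting point of Section 5.

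**Minimax regret of general classes.** Abernethy et al. [2009] express minimax regret through stochastic adversaries, and we use their formula. Rakhlin et al. [2011] and Bilodeau et al. [2023] study environments that choose from restricted sets of distributions. The Bernstein condition [Bartlett and Mendelson, 2006] gives fast rates [Koolen et al., 2016] and is closely related to stochastic mixability [van Erven et al., 2015]. The last step of our upper bound is a version of that relation, applied to the aggregating algorithm [Vovk, 1990]. For proper losses on $K$ outcomes, Frongillo et al. [2026] give one forecaster that is within a factor of order $K\log T$ of the minimax regret for every loss. Our question is different, since it compares the minimax values of different problems.

**Combining learners.** Regret circuits [Farina et al., 2019] build learners for products, convex hulls and other combinations of decision sets. Cutkosky [2019] combines several guarantees for one loss sequence. Our algorithm instead combines learners for different losses that share one decision. It uses the linear multipliers of dual decomposition [Boyd et al., 2011], which also appear in online ADMM [Wang and Banerjee, 2012]. Replacing an exact equilibrium by a distribution is a known device in calibration [Foster and Hart, 2021, Farina and Perdomo, 2026].

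**Hard combinations of easy problems.** Posted pricing admits sublinear adversarial regret [Kleinberg and Leighton, 2003], while its two-sided version, bilateral trade, does not [Cesa-Bianchi et al., 2021]. This contrast motivated our lower bound. Those losses are discontinuous, whereas we need convex Lipschitz losses in low dimension and a guarantee under all convex regularizers.

## 3 Preliminaries

This section lists the assumptions and defines the quantities that we compare. Unless indicated otherwise, $\|\cdot\|$ is the Euclidean norm.

### 3.1 Assumptions

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.*

**Assumption 2.** *Regularizers are continuous convex functions on $\mathcal X$. No bound on their values or slopes is imposed.*

A *$G$-Lipschitz model* is a nonempty set $\mathfrak D$ of finitely supported distributions over convex $G$-Lipschitz functions on $\mathcal X$. In round $t$, the learner submits $\mathbf x_t$. The environment selects $\mathcal D_t\in\mathfrak D$, possibly using the history and private randomness. Then $f_t\sim\mathcal D_t$ is revealed in full.

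A model with one element is an i.i.d. environment. A class $\mathcal F$ of functions, identified with its point masses, is an adversarial environment. Other models lie between the two. A model restricts each round separately. Variation budgets, which couple rounds, are treated in Sections 5 and 6.

The sum $\mathfrak D_1+\dots+\mathfrak D_m$ consists of the laws of $f^1+\dots+f^m$, where the law of $f^i$ belongs to $\mathfrak D_i$ and the dependence between components is arbitrary. For classes, this is the Minkowski sum.

### 3.2 Minimax regret

For a model $\mathfrak D$ and a regularizer $r$, let

$$V_T(\mathfrak D,r)=\max_{1\le n\le T}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\ \mathbb E[\mathrm{Regret}_n],$$

where the learner knows $\mathfrak D$, $r$ and $n$. Define

$$\mathrm{Lin}_T(\mathfrak D)=\sup_{\boldsymbol\theta\in\mathbb R^d}V_T(\mathfrak D,\langle\boldsymbol\theta,\cdot\rangle),\qquad \mathrm{Comp}_T(\mathfrak D)=\sup_{r}V_T(\mathfrak D,r).$$

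Thus $V_T(\mathfrak D,0)\le\mathrm{Lin}_T(\mathfrak D)\le\mathrm{Comp}_T(\mathfrak D)$. A composite regret bound that does not depend on $r$ is a bound on $\mathrm{Comp}_T$.

## 4 The worst-case price

We give the upper bound first, followed by the two lower bounds. The proofs are in Appendix A.

### 4.1 Upper bound

**Theorem 1.** *Under Assumptions 1 and 2, let $\mathfrak D_i$ be a $G_i$-Lipschitz model for $i=1,\dots,m$. Then*

$$\mathrm{Comp}_T(\mathfrak D_1+\dots+\mathfrak D_m)\le 68\,d\ln(3T)\sum_{i=1}^m\big(\mathrm{Lin}_T(\mathfrak D_i)+G_iD\big).$$

**Remark.** The factor does not depend on $m$ or $r$, and the learner observes only the total loss. The result is information-theoretic, and we do not claim that this learner is efficient. The proof shows that small regret under all linear terms forces each component to have curvature wherever it has variance. This property is preserved by sums.

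**Remark.** Without drift, the factor is one. Suppose that all distributions in $\mathfrak D_i$ have the same mean $F_i$, and always play a minimizer $\mathbf x$ of $\sum_iF_i+r$. With the subgradients $\mathbf g_i$ chosen in (7) below, the regret is at most

$$\sum_i\max_{\mathbf u}\sum_t\big[f_t^i(\mathbf x)-f_t^i(\mathbf u)-\langle\mathbf g_i,\mathbf x-\mathbf u\rangle\big].$$

Since $\mathbf x$ minimizes $F_i-\langle\mathbf g_i,\cdot\rangle$, the $i$-th term has expectation at most $\mathrm{Lin}_T(\mathfrak D_i)$. Any price must therefore come from the ability of the environment to change the mean.

### 4.2 Lower bound for sums

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $d\ge2$ and $T\ge d^C$, there are finite classes $\mathcal F$ and $\mathcal G$ of convex polynomials of degree at most four on $[-1,1]^d$, with Lipschitz constant $G\le d^C$, such that*

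$$\mathrm{Comp}_T(\mathcal F)+\mathrm{Comp}_T(\mathcal G)+GD\le C\sqrt{T/d}\,\ln d\qquad\text{and}\qquad V_T(\mathcal F+\mathcal G,0)\ge\frac{\sqrt{dT}}{14},$$

*where $D=2\sqrt d$. Moreover, $\mathrm{Comp}_T(\mathcal G)\le d^C\ln T$.*

The classes are explicit. A *node* is a string $s\in\{-1,1\}^k$ with $0\le k\le d-1$, and it specifies the face $\{\mathbf x:\mathbf x_{\le k}=s\}$ of the cube. Set

$$B=\lfloor\sqrt{T/d}\rfloor,\qquad\Lambda=16d^3,\qquad a_s(\mathbf x)=\|\mathbf x_{\le k}-s\|,\qquad b_s(\mathbf x)=k-\langle s,\mathbf x_{\le k}\rangle.$$

The function $b_s$ is affine, and it equals $\|\mathbf x_{\le k}-s\|_1$ on the cube. For $\varepsilon\in\{-1,1\}$, define

$$h_s(\mathbf x)=a_s(\mathbf x)^2\big(9d+\|\mathbf x_{>k}\|^2\big)-\Lambda b_s(\mathbf x),\qquad \ell_\varepsilon(v)=\frac{v^2}{B}-2\varepsilon v.\tag{3}$$

The classes $\mathcal F$ and $\mathcal G$ consist, respectively, of the functions

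$$f_{s,\varepsilon}(\mathbf x)=h_s(\mathbf x)+\ell_\varepsilon(x_{k+1}),\qquad g_s(\mathbf x)=a_s(\mathbf x)^2+\Lambda b_s(\mathbf x).\tag{4}$$

The sign $\varepsilon$ creates substantial regret only near the face of $s$, because elsewhere $h_s$ is strongly curved in every direction. The term $-\Lambda b_s$, however, pushes the optimum away from that face. A fixed regularizer can cancel this push along one chain of nested faces, but not on two incompatible faces. As a result, the environment can exploit essentially one coordinate.

The function $g_s$ cancels the push on whichever face is currently needed. It adds curvature only in coordinates that are already fixed. In the sum, the environment can therefore exploit all $d$ coordinates in turn.

**Remark.** The two sides of Theorem 2 differ by a factor $\Omega(d/\log d)$. Theorem 1 is thus tight up to $\mathcal O(\log d\log T)$, which is $\mathcal O(\log^2d)$ at polynomial horizons. It stays tight if $\mathrm{Lin}_T$ is replaced by $\mathrm{Comp}_T$. In particular, no reduction from learners for fixed regularizers to a learner for the sum can lose only a dimension-free factor, or a factor polylogarithmic in $d$ and $T$.

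### 4.3 Lower bound for one regularizer

**Theorem 3.** *For $C$, $d$ and $T$ as in Theorem 2, there are a parallelepiped in $\mathbb R^{2d}$ of diameter $D$, a finite class $\mathcal H$ of convex $G$-Lipschitz polynomials on it, and a weight $\mu\le d^C$, such that*

$$\mathrm{Lin}_T(\mathcal H)+GD=\mathcal O\big(\sqrt{T/d}\,\ln d\big)\qquad\text{and}\qquad V_T(\mathcal H,\mu\|\cdot\|_1)\ge\frac{\sqrt{dT}}{14}.$$

**Remark.** Together with the case $m=1$ of Theorem 1, this determines the worst-case price of a regularizer up to logarithmic factors. It does not contradict Wang et al. [2024], whose bounds concern three specific families. It shows that their conclusion cannot be extended to arbitrary classes.

## 5 The composition strategy

We now describe a stronger kind of guarantee that does add across components. Write the loss as $\phi_t=\sum_{i=0}^mf_t^i$, where $f_t^0=r$ in the main application. In each round the environment selects a joint law for the components, depending on the past in any way. Let $F_t^i$ be the conditional mean of $f_t^i$.

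**Assumption 3.** *Each $F_t^i$ is convex, and it is $G_i$-Lipschitz for $i\ge1$. The losses are uniformly bounded by a constant that need not be known.*

**Tilted learners.** A *tilted learner* is a deterministic algorithm that is shown a vector $\mathbf p_t$, called the tilt, before round $t$. It responds with $\mathbf y_t\in\mathcal X$ and is charged $f_t(\mathbf y_t)+\langle\mathbf p_t,\mathbf y_t\rangle$. Its tilted regret on a set of rounds $I$, against comparators $\mathbf u_t$, is

$$R_I(\mathbf u_{1:T})=\sum_{t\in I}\big[f_t(\mathbf y_t)-f_t(\mathbf u_t)+\langle\mathbf p_t,\mathbf y_t-\mathbf u_t\rangle\big].\tag{5}$$

For a known regularizer, responding with a minimizer of $r+\langle\mathbf p_t,\cdot\rangle$ makes (5) nonpositive. Optimistic algorithms accept tilts by adding $\mathbf p_t$ to both the gradient and its prediction.

**Algorithm.** We search for tilts that sum to zero and bring the learners into agreement. Because the tilts sum to zero, they do not change the total loss of any comparator. Below, $\mathcal A_i(\mathbf p)$ is the response that learner $i$ would give in its current state, and $\Pi_G$ is the projection onto the ball of radius $G$.

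---

**Algorithm 1** Composition by Tilts

**Input:** tilted learners $\mathcal A_0,\dots,\mathcal A_m$, constants $G_1,\dots,G_m$ and $D$, and an integer $K$.

For $t=1,\dots,T$:

1. Set $\mathbf q_1^i=\mathbf 0$ for $i\ge1$.
2. For $k=1,\dots,K$, set $\mathbf q_k^0=-\sum_{i\ge1}\mathbf q_k^i$, query $\mathbf z_k^i=\mathcal A_i(\mathbf q_k^i)$ for all $i$, and update
$$\mathbf q_{k+1}^i=\Pi_{G_i}\Big(\mathbf q_k^i+\frac{G_i}{D\sqrt K}(\mathbf z_k^i-\mathbf z_k^0)\Big),\qquad i\ge1.$$
3. Submit $\mathbf x_t=\frac1K\sum_k\mathbf z_k^0$.
4. Draw $k$ uniformly from $\{1,\dots,K\}$, independently of the past and of the current losses.
5. Advance each $\mathcal A_i$ with tilt $\mathbf p_t^i=\mathbf q_k^i$, response $\mathbf y_t^i=\mathbf z_k^i$, and the feedback on $f_t^i$ that it requires.

---

**Theorem 4.** *Under Assumptions 1 and 3, let $R_I^i$ be the tilted regret of $\mathcal A_i$ in Algorithm 1. For every fixed set of rounds $I$ and all comparators $\mathbf u_t\in\mathcal X$, which may be chosen in hindsight,*

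$$\mathbb E\sum_{t\in I}\big[\phi_t(\mathbf x_t)-\phi_t(\mathbf u_t)\big]\le\sum_{i=0}^m\mathbb E\,R_I^i(\mathbf u_{1:T})+\frac{|I|\,D}{\sqrt K}\sum_{i=1}^mG_i.$$

*For $i\ge1$, the tilts shown to $\mathcal A_i$ have norm at most $G_i$.*

**Remark.** With $K=T^2$ queries to each learner per round, the additive error is at most $D\sum_iG_i$. The responses need not be continuous or monotone. Static, dynamic and interval guarantees are transferred simultaneously. The algorithm needs separate feedback for each component, and a gradient-based learner is served at its own response $\mathbf y_t^i$.

**Remark.** For common learners, one proximal step replaces the inner loop. Suppose that $f_t^0=r$, and that $\mathcal A_i(\mathbf p)$ minimizes $\rho_i+\langle\mathbf p,\cdot\rangle$ over $\mathcal X$ for a differentiable, strictly convex $\rho_i$. Submit

$$\mathbf x_t=\operatorname*{argmin}_{\mathbf x\in\mathcal X}\Big\{r(\mathbf x)+\sum_{i\ge1}\rho_i(\mathbf x)\Big\},\tag{6}$$

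and set $\mathbf p_t^i=-\nabla\rho_i(\mathbf x_t)$ and $\mathbf p_t^0=-\sum_{i\ge1}\mathbf p_t^i$. By the optimality condition for (6), every learner can respond with $\mathbf x_t$. The regret then equals the sum of the tilted regrets, and all feedback is taken at $\mathbf x_t$. These tilts need not have norm at most $G_i$, which is harmless for the learners of Lemma 5. With one such learner, (6) is the decision step of OptCMD [Scroccaro et al., 2023, Wang et al., 2024].

## 6 Implications

We record one minimax consequence of Theorem 4 and one algorithmic consequence.

**An additive bound on minimax regret.** For a class $\mathcal F$ of convex $G$-Lipschitz functions, define $\mathrm{Tilt}_T(\mathcal F)$ in the same way as $V_T$. Here we use the static tilted regret of deterministic learners, and the environment chooses tilts of norm at most $G$.

**Corollary 1.** *Under Assumptions 1 and 2, Lipschitz convex classes $\mathcal F_1,\dots,\mathcal F_m$ satisfy*

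$$\mathrm{Comp}_T(\mathcal F_1+\dots+\mathcal F_m)\le\sum_{i=1}^m\mathrm{Tilt}_T(\mathcal F_i).$$

Theorem 2 shows that $\mathrm{Tilt}_T$ cannot be replaced by $\mathrm{Comp}_T$ on the right. Tolerating changing linear terms can therefore be a factor $\Omega(d/\log d)$ harder than tolerating every fixed convex regularizer.

**Components of different types in the SEA model.** For a given component, let

$$\sigma_t^2=\sup_{\mathbf x}\mathbb E_t\|\nabla f_t(\mathbf x)-\nabla F_t(\mathbf x)\|^2,\qquad\Sigma_t^2=\sup_{\mathbf x}\|\nabla F_t(\mathbf x)-\nabla F_{t-1}(\mathbf x)\|^2,$$

where $\mathbb E_t$ averages over the draw in round $t$, and $\Sigma_1=0$. Let $\sigma_{1:T}^2$ and $\Sigma_{1:T}^2$ be the expected sums, and let $\sigma_{\max}^2$ and $\Sigma_{\max}^2$ be almost sure bounds on the individual terms.

**Corollary 2.** *Under Assumptions 1–3, consider the loss (2), where each $f_t^i$ is $G_i$-Lipschitz. Suppose that each component has one of the following types, and that its type and its parameters $G_i,H_i,\lambda_i,\alpha_i,A_i$, where applicable, are known.*

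| Type | Feedback per round | $R_i$ |
|---|---|---|
| $f_t^i$ differentiable, $F_t^i$ convex and $H_i$-smooth | one gradient | $H_iD^2+D\sqrt{\sigma_{1:T}^2+\Sigma_{1:T}^2}$ |
| as above, with $F_t^i$ also $\lambda_i$-strongly convex | one gradient | $H_iD^2+\lambda_i^{-1}(\sigma_{\max}^2+\Sigma_{\max}^2)\ln(T+1)$ |
| $f_t^i(\mathbf x)=e_t^i(A_i\mathbf x)$, with $e_t^i$ $\alpha_i$-exp-concave and $A_i$ of rank $k_i\ge1$ | the function $e_t^i$ | $k_i\alpha_i^{-1}\ln(T+1)$ |

*The variances and variations in $R_i$ are those of component $i$ alone, and need not be known. Algorithm 1 with $K=T^2$ ensures, for every fixed $\mathbf u\in\mathcal X$,*

$$\mathbb E\sum_{t=1}^T\big[\phi_t(\mathbf x_t)-\phi_t(\mathbf u)\big]=\mathcal O\Big(\sum_{i=1}^m(R_i+G_iD)\Big).$$

For example, take an adversarial exp-concave loss, a smooth convex loss with little noise and drift, and a regularizer. The time-varying part is in general neither exp-concave nor slowly varying, so the theorems of Wang et al. [2024] give only $\mathcal O(\sqrt T)$. For fixed constants, Corollary 2 gives $\mathcal O(d\log T+\sqrt{\sigma_{1:T}^2+\Sigma_{1:T}^2})$, where only the second component enters the square root.

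## 7 Conclusion and future work

We have shown that, for Lipschitz convex losses with full information and horizons at least polynomial in $d$, the worst-case price of a regularizer or of a sum is linear in the dimension up to logarithmic factors. The price disappears for guarantees that tolerate announced linear terms, and such guarantees can be combined in a black-box manner.

Three questions remain. The first is the exact order between $d/\log d$ and $d\log T$, including whether the price grows with $T$ in a fixed dimension. The second is whether the lower bounds hold for classes that do not depend on the horizon. The third is how much of Theorem 4 survives when only a gradient or a value of the total loss is observed.

## References

J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

P. L. Bartlett and S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 135, 2006.

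B. Bilodeau, J. Negrea, and D. M. Roy. Relaxing the i.i.d. assumption: Adaptively minimax optimal regret via root-entropic regularization. *Annals of Statistics*, 51, 2023.

S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3, 2011.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. A regret analysis of bilateral trade. In *EC*, 2021.

S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, and L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. *Journal of Machine Learning Research*, 25, 2024.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In *COLT*, 2012.

A. Cutkosky. Combining online learning guarantees. In *COLT*, 2019.

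J. C. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. Composite objective mirror descent. In *COLT*, 2010.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

G. Farina, C. Kroer, and T. Sandholm. Regret circuits: Composability of regret minimizers. In *ICML*, 2019.

G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.

D. P. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 129, 2021.

R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

P. Joulani, A. György, and C. Szepesvári. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, variance reduction, and variational bounds. *Theoretical Computer Science*, 808, 2020.

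R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

W. M. Koolen, P. Grünwald, and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In *NeurIPS*, 2016.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

A. Rakhlin and K. Sridharan. Online non-parametric regression. In *COLT*, 2014.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Stochastic and constrained adversaries. arXiv:1104.5070, 2011.

S. Sachs, H. Hadiji, T. van Erven, and C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. In *NeurIPS*, 2022.

P. Z. Scroccaro, A. S. Kolarijani, and P. M. Esfahani. Adaptive composite online optimization: Predictions in static and dynamic environments. *IEEE Transactions on Automatic Control*, 68, 2023.

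T. van Erven, P. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16, 2015.

V. Vovk. Aggregating strategies. In *COLT*, 1990.

H. Wang and A. Banerjee. Online alternating direction method. In *ICML*, 2012.

Y. Wang, S. Chen, W. Jiang, W. Yang, Y. Wan, and L. Zhang. Online composite optimization between stochastic and adversarial environments. In *NeurIPS*, 2024.

L. Xiao. Dual averaging method for regularized stochastic learning and online optimization. In *NeurIPS*, 2009.

X. Yang, P. Tian, X. Cheng, Y. Wan, and M. Song. Regularized online exponentially concave optimization. *Neurocomputing*, 595, 2024.

Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

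## A Theoretical analysis

### A.1 Proof of Theorem 1

We first convert a regret bound under linear terms into a bound on variance.

**Lemma 1.** *Let $\mathfrak D$ be a $G$-Lipschitz model and let $W=\mathrm{Lin}_T(\mathfrak D)+GD$. Let $P$ be a finite mixture of members of $\mathfrak D$, with mean function $F$. Suppose that $\mathbf x$ minimizes $F-\langle\mathbf g,\cdot\rangle$ over $\mathcal X$. Then, for every $\mathbf u\in\mathcal X$,*

$$\mathrm{Var}_P\big(f(\mathbf u)-f(\mathbf x)\big)\le65W\big[F(\mathbf u)-F(\mathbf x)-\langle\mathbf g,\mathbf u-\mathbf x\rangle\big]+\frac{64W^2}{T}.$$

Fix $r$, and set $W_i=\mathrm{Lin}_T(\mathfrak D_i)+G_iD$, $W=\sum_iW_i$ and $\eta=1/(65W)$.

Let $P$ be a finite mixture of members of the sum model. It is the law of $\sum_if^i$, where the law of each $f^i$ is a finite mixture of members of $\mathfrak D_i$. Write $F_i=\mathbb Ef^i$, $\phi=\sum_if^i+r$ and $\Phi=\mathbb E\phi$, and let $\mathbf x$ minimize $\Phi$.

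Each $F_i$ is Lipschitz, so it extends to a finite convex function on $\mathbb R^d$. The subdifferential sum rule gives $\mathbf g_i\in\partial F_i(\mathbf x)$ such that

$$\Big\langle\sum_i\mathbf g_i,\mathbf u-\mathbf x\Big\rangle+r(\mathbf u)-r(\mathbf x)\ge0\qquad\text{for all }\mathbf u\in\mathcal X.\tag{7}$$

By the Cauchy–Schwarz inequality, Lemma 1 and (7),

$$\mathrm{Var}\big(\phi(\mathbf u)-\phi(\mathbf x)\big)\le W\sum_i\frac{\mathrm{Var}(f^i(\mathbf u)-f^i(\mathbf x))}{W_i}\le65W\big[\Phi(\mathbf u)-\Phi(\mathbf x)\big]+\frac{64W^2}{T}.$$

The variable $\phi(\mathbf u)-\phi(\mathbf x)$ deviates from its mean by at most $2W\le1/\eta$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathbb E_P\,e^{\eta[\phi(\mathbf x)-\phi(\mathbf u)]}\le e^{64\eta^2W^2/T}\le e^{\eta W/T}\qquad\text{for all }\mathbf u\in\mathcal X.\tag{8}$$

Next, cover $\mathcal X$ by at most $(3T)^d$ closed balls of radius $D/T$. In the intersection of each ball with $\mathcal X$, choose a minimizer of $r$, and let $U$ be the set of chosen points. Over at most $T$ rounds, the best point of $U$ loses at most $2D\sum_iG_i\le2W$ more than the best point of $\mathcal X$.

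Define the potential

$$Z_t=\sum_{\mathbf u\in U}\exp\Big(\eta\sum_{\tau\le t}[\phi_\tau(\mathbf x_\tau)-\phi_\tau(\mathbf u)]\Big),$$

and let $w_t$ be the distribution on $U$ proportional to the summands of $Z_{t-1}$. The function

$$(\mathbf x,P)\mapsto\mathbb E_{\mathbf u\sim w_t}\mathbb E_P\,e^{\eta[\phi(\mathbf x)-\phi(\mathbf u)]}$$

is continuous and convex in $\mathbf x$ on a compact convex set, and affine in $P$. The minimum over $\mathbf x$ and the supremum over $P$ can therefore be exchanged [Fan, 1953]. By (8), some $\mathbf x_t$ makes this function at most $e^{\eta W/T}$ for all $P$. The learner plays this point.

It follows that $\mathbb EZ_n\le|U|e^{\eta W}$ for every $n\le T$. Jensen's inequality now gives

$$\mathbb E[\mathrm{Regret}_n]\le\frac{\ln|U|}{\eta}+W+2W\le68\,Wd\ln(3T).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

We use the classes in (4). Throughout, $\Gamma$ denotes a quantity bounded by an absolute power of $d$, which may change between occurrences. For $C$ large enough, $T\ge d^C$ implies

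$$B\ge20d^3,\qquad dB^2\le T\le4dB^2,\qquad\Gamma\ln T\le B.$$

All functions in (3) and (4) are $\Gamma$-Lipschitz, so $GD\le B$. On $[-1,1]$, the function $\ell_\varepsilon$ is $4$-Lipschitz and takes values in $[-2,3]$.

Write $\mathcal B_h(\mathbf u,\mathbf x)=h(\mathbf u)-h(\mathbf x)-\langle\nabla h(\mathbf x),\mathbf u-\mathbf x\rangle$. We need two lemmas. The second is the finite-class offset bound used by Rakhlin and Sridharan [2014], in martingale form.

**Lemma 2.** *For each node $s$ of length $k$, the functions $h_s$ and $g_s$ are convex on the cube. For all $\mathbf u,\mathbf x$ in the cube:*

1. $\mathcal B_{h_s}(\mathbf u,\mathbf x)\ge\max\big\{\|(\mathbf u-\mathbf x)_{\le k}\|^2,\ a_s(\mathbf x)^2\|\mathbf u-\mathbf x\|^2/6\big\}$;
2. $(h_s(\mathbf u)-h_s(\mathbf x))^2\le\Gamma\,\mathcal B_{h_s}(\mathbf u,\mathbf x)$, *and the same holds for* $g_s$;
3. $-\Lambda\sqrt d\,a_s(\mathbf x)\le h_s(\mathbf x)\le-\Lambda b_s(\mathbf x)/2$.

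**Lemma 3.** *For each $\theta$ in a finite set $\Theta$, let $\xi_t(\theta)$ be martingale differences and let $\delta_t(\theta)$ be predictable. If $|\xi_t(\theta)|\le c$ and $\mathbb E_t\xi_t(\theta)^2\le c\,\delta_t(\theta)$, then*

$$\mathbb E\max_\theta\sum_t[\xi_t(\theta)-\delta_t(\theta)]\le c\ln|\Theta|.$$

#### A.2.1 The sum is hard

The environment plays $d$ phases of $B^2$ rounds, with independent uniform signs $\varepsilon_t$. Let $S_j$ be the sum of the signs in phase $j$, and let $u_j\in\{-1,1\}$ satisfy $u_jS_j=|S_j|$. In phase $j$, the environment uses the node $s=(u_1,\dots,u_{j-1})$ and the loss

$$(f_{s,\varepsilon_t}+g_s)(\mathbf x)=a_s(\mathbf x)^2\big(9d+1+\|\mathbf x_{\ge j}\|^2\big)+x_j^2/B-2\varepsilon_tx_j.$$

Every learner has nonnegative expected loss. The comparator $\mathbf u=(u_1,\dots,u_d)$ has loss $B-2|S_j|$ in phase $j$. Hölder's inequality gives

$$\mathbb E|S_j|\ge\frac{(\mathbb ES_j^2)^{3/2}}{(\mathbb ES_j^4)^{1/2}}\ge\frac B{\sqrt3}.$$

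The expected regret is therefore at least $(2/\sqrt3-1)dB\ge dB/7\ge\sqrt{dT}/14$.

#### A.2.2 A regularizer selects one chain

Fix an arbitrary regularizer $r$, and set $\gamma=1/(d\Lambda^2)$. For a distribution $P$ on pairs $(s,\varepsilon)$, write $F_P=\mathbb E_Pf_{s,\varepsilon}$, and let $P(s)$ be the probability of the node $s$. Call $(\mathbf x,P)$ *flat* if $\mathbf x$ minimizes $F_P+r$ and $\mathbb E_P\,a_s(\mathbf x)^2\le\gamma$. The following lemma is the key step.

**Lemma 4.** *There is a string $s^*\in\{-1,1\}^d$, depending on $r$, such that every flat pair $(\mathbf x,P)$ gives probability at most $2/d^2$ to the nodes that are not prefixes of $s^*$.*

#### A.2.3 Each class is easy

We use the minimax formula of Abernethy et al. [2009, Theorem 1]. For a finite class of continuous convex losses on a compact convex set, the $n$-round minimax regret equals

$$\sup\ \mathbb E\Big[\sum_{t=1}^n\min_{\mathbf x}\mathbb E_t\phi_t(\mathbf x)-\min_{\mathbf u}\sum_{t=1}^n\phi_t(\mathbf u)\Big].\tag{9}$$

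The supremum is over all laws of the loss sequence, and $\mathbb E_t$ conditions on the earlier losses.

Fix $n\le T$ and a law of $(s_t,\varepsilon_t)_{t\le n}$. Let $P_t$ be the conditional law in round $t$, let $j_t=|s_t|+1$, and let $\mathbf x_t$ minimize $F_{P_t}+r$. Write $[X_t]^\circ=X_t-\mathbb E_tX_t$, and define

$$\xi_t^h(\mathbf u)=[h_{s_t}(\mathbf x_t)-h_{s_t}(\mathbf u)]^\circ,\qquad\Delta_t^h(\mathbf u)=\mathbb E_t\,\mathcal B_{h_{s_t}}(\mathbf u,\mathbf x_t),$$

$$\xi_t^\ell(\mathbf u)=[\ell_{\varepsilon_t}(x_{t,j_t})-\ell_{\varepsilon_t}(u_{j_t})]^\circ,\qquad\Delta_t^\ell(\mathbf u)=\mathbb E_t(u_{j_t}-x_{t,j_t})^2/B.$$

The optimality of $\mathbf x_t$ gives $\langle\nabla F_{P_t}(\mathbf x_t),\mathbf u-\mathbf x_t\rangle+r(\mathbf u)-r(\mathbf x_t)\ge0$. Hence

$$\phi_t(\mathbf x_t)-\phi_t(\mathbf u)\le\xi_t^h(\mathbf u)+\xi_t^\ell(\mathbf u)-\Delta_t^h(\mathbf u)-\Delta_t^\ell(\mathbf u).$$

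Call round $t$ flat if $(\mathbf x_t,P_t)$ is flat. This event is predictable. The expectation in (9) is at most the sum of

$$\text{term (a)}=\mathbb E\max_{\mathbf u}\sum_t\big[\xi_t^h(\mathbf u)-\tfrac12\Delta_t^h(\mathbf u)\big],$$

$$\text{term (b)}=\mathbb E\max_{\mathbf u}\sum_{t\text{ not flat}}\big[\xi_t^\ell(\mathbf u)-\tfrac12\Delta_t^h(\mathbf u)\big],$$

$$\text{term (c)}=\mathbb E\max_{\mathbf u}\sum_{t\text{ flat}}\big[\xi_t^\ell(\mathbf u)-\tfrac12\Delta_t^h(\mathbf u)-\Delta_t^\ell(\mathbf u)\big].$$

**Terms (a) and (b).** The summands are $\Gamma$-Lipschitz in $\mathbf u$. At an additive cost $\Gamma$, we may restrict $\mathbf u$ to the grid of mesh $1/T$, which has $(2T+1)^d$ points. Lemma 2 gives $\mathbb E_t(\xi_t^h)^2\le\Gamma\Delta_t^h$. In a round that is not flat, it also gives

$$\mathbb E_t(\xi_t^\ell)^2\le16\|\mathbf u-\mathbf x_t\|^2\le(96/\gamma)\,\Delta_t^h.$$

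By Lemma 3 with $c=\Gamma$, both terms are at most $\Gamma\ln T$.

For the class $\mathcal G$, the same reduction produces only term (a), with $g_s$ in place of $h_s$. Thus $\mathrm{Comp}_T(\mathcal G)\le\Gamma\ln T$.

**Term (c).** Let $I_{t,j}$ indicate that round $t$ is flat and $s_t=s^*_{<j}$. Define

$$M_j(v)=\sum_t\big[I_{t,j}\big(\ell_{\varepsilon_t}(x_{t,j})-\ell_{\varepsilon_t}(v)\big)\big]^\circ,\qquad N_j=\sum_t\mathbb E_tI_{t,j},$$

$$Y_j=2\Big|\sum_t[I_{t,j}\varepsilon_t]^\circ\Big|+2\Big|\sum_t[I_{t,j}]^\circ\Big|.$$

The form of $\ell_\varepsilon$ and the orthogonality of martingale differences give

$$|M_j(v)-M_j(v')|\le|v-v'|\,Y_j,\qquad\mathbb EM_j(0)=0,\qquad\mathbb EM_j(0)^2\le9\,\mathbb EN_j,\qquad\mathbb EY_j^2\le16\,\mathbb EN_j.\tag{10}$$

Define $M'_j,N'_j,Y'_j$ in the same way, using the indicator that round $t$ is flat, $j_t=j$ and $s_t\ne s^*_{<j}$. They also satisfy (10). Let $J$ be the largest index with $N_J\ge(B/d)^2$, and let $J=1$ if there is none. Then

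$$\sum_{t\text{ flat}}\xi_t^\ell(\mathbf u)=\sum_jM_j'(u_j)+\sum_{j>J}M_j(u_j)+\sum_{j\le J}M_j(u_j).$$

We bound the three sums in order.

*Nodes off the chain.* Lemma 4 gives $\sum_jN_j'\le2T/d^2$. By (10),

$$\mathbb E\max_{\mathbf u}\sum_jM_j'(u_j)\le\sum_j\mathbb EY_j'\le4\sqrt{2T/d}\le12B.\tag{11}$$

*Rarely used nodes on the chain.* For $j>J$, we have $N_j<(B/d)^2$. Multiply $I_{t,j}$ by the predictable indicator of the event $\sum_{\tau\le t}\mathbb E_\tau I_{\tau,j}<(B/d)^2$. This changes nothing when $N_j<(B/d)^2$, and the modified $N_j$ never exceeds $(B/d)^2$. Applying (10) to the modified quantities yields

$$\mathbb E\max_{\mathbf u}\sum_{j>J}M_j(u_j)\le\sum_j\mathbb E\Big[\big(|M_j(0)|+Y_j\big)\mathbf 1\{N_j<(B/d)^2\}\Big]\le7B.\tag{12}$$

*The remaining nodes.* Given $\mathbf u$, round $u_J$ to a multiple $v\in[-1,1]$ of $1/d$. Set $\mathbf w=(s^*_{<J},v)\in\mathbb R^J$ and $\zeta=\|\mathbf u_{\le J}-\mathbf w\|$, and define

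$$Q(J,v)=\sum_{j\le J}M_j(w_j)-\frac1{2B}\sum_t\sum_{j\le J}(\mathbb E_tI_{t,j})(w_j-x_{t,j})^2.$$

Use (10), the inequality $(u-x)^2\ge\frac12(w-x)^2-(u-w)^2$, and $T\le4dB^2$. With $\mathbf Y=(Y_1,\dots,Y_d)$, these give

$$\sum_{j\le J}M_j(u_j)-\sum_{t\text{ flat}}\Delta_t^\ell(\mathbf u)\le Q(J,v)+\zeta\|\mathbf Y\|+\frac{T\zeta^2}B\le Q(J,v)+\frac{\|\mathbf Y\|^2}{4dB}+5dB\zeta^2.\tag{13}$$

To control $\zeta$, put $s=s^*_{<J}$, so that $\zeta^2\le a_s(\mathbf u)^2+d^{-2}$. If $J=1$, then $a_s=0$. Otherwise, flatness and Lemma 2 imply

$$\frac{B^2}{d^2}a_s(\mathbf u)^2\le\sum_{t\text{ flat}}P_t(s)\Big[2a_s(\mathbf x_t)^2+2\|(\mathbf u-\mathbf x_t)_{<J}\|^2\Big]\le2T\gamma+2\sum_{t\text{ flat}}\Delta_t^h(\mathbf u).$$

Since $B\ge20d^3$ and $\gamma=1/(256d^7)$, in both cases

$$5dB\zeta^2\le\frac{5B}d+40d^4\gamma B+\frac{10d^3}B\sum_{t\text{ flat}}\Delta_t^h(\mathbf u)\le3B+\frac12\sum_{t\text{ flat}}\Delta_t^h(\mathbf u).\tag{14}$$

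Also, $\mathbb E\|\mathbf Y\|^2\le16T$, so the middle term on the right of (13) has expectation at most $16B$.

It remains to bound $Q$. For a fixed value of $(J,v)$, its martingale increments are at most $10$ in absolute value. The indicators $I_{t,j}$ are disjoint in $j$, so the conditional second moment of an increment is at most $16\sum_{j\le J}(\mathbb E_tI_{t,j})(w_j-x_{t,j})^2$. There are $d(2d+1)\le3d^2$ possible values of $(J,v)$. Lemma 3 with $c=32B$ gives

$$\mathbb E\max_{J,v}Q(J,v)\le32B\ln(3d^2).$$

Combining this with (11)–(14), term (c) is at most $38B+32B\ln(3d^2)$. None of the bounds depends on $r$, $n$ or the law of the sequence. Therefore

$$\mathrm{Comp}_T(\mathcal F)\le38B+32B\ln(3d^2)+\Gamma\ln T=\mathcal O(B\ln d).\qquad\blacksquare$$

### A.3 Proof of Theorem 3

Take $\mathcal F$ and $\mathcal G$ from Theorem 2, and let $\mu\le\Gamma$ be a Lipschitz constant for $\mathcal G$. The domain consists of the points

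$$\mathbf z=(\mathbf x+\mathbf 1,\ \mathbf y-\mathbf x),\qquad\mathbf x,\mathbf y\in[-1,1]^d.$$

Let $\mathcal H$ consist of the functions $f(\mathbf x)+g(\mathbf y)-\mu\sum_j(x_j+1)$ with $f\in\mathcal F$ and $g\in\mathcal G$. Their Lipschitz constant and the diameter satisfy $GD\le\Gamma\le B$.

Every linear function of $\mathbf z$ splits into affine functions of $\mathbf x$ and of $\mathbf y$. Running separate learners for $\mathbf x$ and $\mathbf y$ therefore gives

$$\mathrm{Lin}_T(\mathcal H)\le\mathrm{Comp}_T(\mathcal F)+\mathrm{Comp}_T(\mathcal G)=\mathcal O(B\ln d).$$

On the other hand, $\|\mathbf z\|_1=\sum_j(x_j+1)+\|\mathbf y-\mathbf x\|_1$. The regularized loss is thus

$$f(\mathbf x)+g(\mathbf y)+\mu\|\mathbf y-\mathbf x\|_1\ge f(\mathbf x)+g(\mathbf x),$$

with equality when $\mathbf y=\mathbf x$. The environment and comparator of Appendix A.2.1 force regret at least $\sqrt{dT}/14$. $\blacksquare$

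### A.4 Proof of Theorem 4

Fix a round, and write $\bar{\mathbf z}^i=\frac1K\sum_k\mathbf z_k^i$. The inner loop is projected online gradient ascent [Zinkevich, 2003]. For $i\ge1$ and $\|\mathbf q\|\le G_i$, expanding $\|\mathbf q_{k+1}^i-\mathbf q\|^2$ and telescoping gives

$$\sum_k\langle\mathbf q-\mathbf q_k^i,\mathbf z_k^i-\mathbf z_k^0\rangle\le G_iD\sqrt K.$$

Maximizing over $\mathbf q$, we obtain

$$G_i\|\bar{\mathbf z}^i-\bar{\mathbf z}^0\|\le\frac1K\sum_k\langle\mathbf q_k^i,\mathbf z_k^i-\mathbf z_k^0\rangle+\frac{G_iD}{\sqrt K}.$$

Now use $\mathbf x_t=\bar{\mathbf z}^0$, Assumption 3, Jensen's inequality and $\mathbf q_k^0=-\sum_{i\ge1}\mathbf q_k^i$:

$$\sum_{i=0}^mF_t^i(\mathbf x_t)\le\sum_{i=0}^mF_t^i(\bar{\mathbf z}^i)+\sum_{i=1}^mG_i\|\bar{\mathbf z}^i-\bar{\mathbf z}^0\|\le\frac1K\sum_k\sum_{i=0}^m\big[F_t^i(\mathbf z_k^i)+\langle\mathbf q_k^i,\mathbf z_k^i\rangle\big]+\frac D{\sqrt K}\sum_{i=1}^mG_i.$$

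The sampled index is independent of the past and of the current losses. Hence

$$\mathbb E\,\phi_t(\mathbf x_t)\le\sum_{i=0}^m\mathbb E\big[f_t^i(\mathbf y_t^i)+\langle\mathbf p_t^i,\mathbf y_t^i\rangle\big]+\frac D{\sqrt K}\sum_{i=1}^mG_i.$$

Since the tilts sum to zero, $\phi_t(\mathbf u_t)=\sum_i[f_t^i(\mathbf u_t)+\langle\mathbf p_t^i,\mathbf u_t\rangle]$ on every sample path. Subtracting this identity and summing over $t\in I$ proves the theorem. $\blacksquare$

### A.5 Proofs of Corollaries 1 and 2

In both cases, let $f_t^0=r$ and let $\mathcal A_0$ minimize $r+\langle\mathbf p,\cdot\rangle$, so that its tilted regret is nonpositive.

For Corollary 1, fix the horizon and use tilted learners that are arbitrarily close to minimax. When the total loss is revealed, choose any decomposition of it into members of the classes, before the index $k$ is drawn. Apply Theorem 4 with the best comparator in hindsight, and let $K\to\infty$.

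For Corollary 2, the index $k$ is independent of the current losses, so each tilt can be regarded as fixed before those losses are sampled. The claim then follows from Theorem 4 and the next two lemmas. They check that known analyses [Hazan et al., 2007, Chen et al., 2024] remain valid with tilts.

**Lemma 5.** *For each of the first two types in Corollary 2, there is a tilted learner whose expected tilted regret against any fixed $\mathbf u$ is $\mathcal O(R_i+G_iD)$. This holds for tilts of any size that are determined before the current loss is sampled.*

**Lemma 6.** *For the third type, there is a tilted learner whose tilted regret against every fixed $\mathbf u$ is at most $(k_i\ln(T+1)+1)/\alpha_i+D\max_t\|\mathbf p_t\|$ on every sequence.*

## B Supporting lemmas

### B.1 Proof of Lemma 1

For $f\sim P$, let $Z=f(\mathbf u)-f(\mathbf x)-\langle\mathbf g,\mathbf u-\mathbf x\rangle$, with mean $\mu\ge0$ and variance $v$. We have $|Z-\mu|\le2W$ and $v\le W^2$. If $v\le64W^2/T$, there is nothing to prove. Otherwise set $n=\lceil64W^2/v\rceil\le T$, so that $64W^2\le nv\le65W^2$.

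Consider the regularizer $-\langle\mathbf g,\cdot\rangle$ and an environment that draws $n$ losses independently from $P$. No learner has smaller expected loss than the fixed decision $\mathbf x$. Compare with the better of $\mathbf x$ and $\mathbf u$ in hindsight. With $S=\sum_{t\le n}(\mu-Z_t)$, this gives

$$\mathrm{Lin}_T(\mathfrak D)\ge\mathbb E(S-n\mu)_+\ge\tfrac12\mathbb E|S|-n\mu.$$

Moreover, $\mathbb ES^2=nv$ and $\mathbb ES^4\le3(nv)^2+4W^2nv\le4(nv)^2$. By Hölder's inequality, $\mathbb E|S|\ge\sqrt{nv}/2\ge4W$. It follows that $n\mu\ge W$, and hence $v\le65W^2/n\le65W\mu$. $\blacksquare$

### B.2 Proof of Lemma 2

Write $\mathbf y=\mathbf x_{\le k}-s$ and $\mathbf z=\mathbf x_{>k}$. The second derivative of $h_s$ in the direction $(\mathbf v,\mathbf w)$ is

$$2\|\mathbf v\|^2(9d+\|\mathbf z\|^2)+8\langle\mathbf y,\mathbf v\rangle\langle\mathbf z,\mathbf w\rangle+2\|\mathbf y\|^2\|\mathbf w\|^2.$$

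Since $\|\mathbf z\|\le\sqrt d$, the middle term is at most $16d\|\mathbf v\|^2+\|\mathbf y\|^2\|\mathbf w\|^2$ in absolute value. The second derivative is therefore at least $2d\|\mathbf v\|^2+\|\mathbf y\|^2\|\mathbf w\|^2$, which proves convexity.

Now take $(\mathbf v,\mathbf w)=\mathbf u-\mathbf x$. Taylor's formula and the identity

$$\int_0^1(1-\tau)\|\mathbf y+\tau\mathbf v\|^2\,d\tau=\frac{\|\mathbf y\|^2}6+\frac{\|2\mathbf y+\mathbf v\|^2}{12}$$

give

$$\mathcal B_{h_s}(\mathbf u,\mathbf x)\ge d\|\mathbf v\|^2+a_s(\mathbf x)^2\|\mathbf w\|^2/6.$$

Part 1 follows because $a_s(\mathbf x)^2\le4d$.

For part 2, direct differentiation gives

$$|\langle\nabla h_s(\mathbf x),\mathbf u-\mathbf x\rangle|\le\Gamma\big(\|\mathbf v\|+a_s(\mathbf x)\|\mathbf w\|\big)\le\Gamma\sqrt{\mathcal B_{h_s}(\mathbf u,\mathbf x)}.$$

Together with $\mathcal B_{h_s}\le\Gamma$, this proves the claim for $h_s$. For $g_s$, we have $\mathcal B_{g_s}(\mathbf u,\mathbf x)=\|\mathbf v\|^2$ and $|g_s(\mathbf u)-g_s(\mathbf x)|\le\Gamma\|\mathbf v\|$.

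For part 3, the lower bound follows from $b_s\le\sqrt d\,a_s$. For the upper bound, $a_s^2\le2b_s$ gives $h_s\le(20d-\Lambda)b_s$, and $\Lambda\ge40d$. $\blacksquare$

### B.3 Proof of Lemma 3

Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E_te^{\xi_t(\theta)/c}\le e^{\delta_t(\theta)/c}$. Therefore

$$\mathbb E\sum_{\theta\in\Theta}\exp\Big(\frac1c\sum_t[\xi_t(\theta)-\delta_t(\theta)]\Big)\le|\Theta|.$$

Jensen's inequality completes the proof. $\blacksquare$

### B.4 Proof of Lemma 4

Call a node $s$ *heavy* if $P(s)\ge d^{-3}$ for some flat pair $(\mathbf x,P)$. For such a pair, $a_s(\mathbf x)^2\le\gamma d^3<1$.

We claim that of any two heavy nodes, one is a prefix of the other. Suppose instead that $s$ and $s'$ are heavy, with witnesses $(\mathbf x,P)$ and $(\mathbf x',P')$, and that $s_i\ne s'_i$ for some $i$. Since $|x_i'-s_i'|<1$, we have $b_s(\mathbf x')\ge|x_i'-s_i|>1$. Part 3 of Lemma 2 then gives

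$$\mathbb E_{\tilde s\sim P}\,h_{\tilde s}(\mathbf x')\le-\frac{\Lambda}{2d^3}=-8,\qquad\mathbb E_{\tilde s\sim P}\,h_{\tilde s}(\mathbf x)\ge-\Lambda\sqrt{d\gamma}=-1.$$

The values of $\ell_\varepsilon$ differ by at most $5$, so $F_P(\mathbf x')-F_P(\mathbf x)\le-2$. Because $\mathbf x$ minimizes $F_P+r$, this forces $r(\mathbf x')\ge r(\mathbf x)+2$. By symmetry, $r(\mathbf x)\ge r(\mathbf x')+2$, which is a contradiction.

All heavy nodes are thus prefixes of a single string $s^*\in\{-1,1\}^d$. Now consider any flat pair $(\mathbf x,P)$. By Markov's inequality, the nodes with $a_s(\mathbf x)\ge1$ have total probability at most $\gamma$. At most one node of each length has $a_s(\mathbf x)<1$. If such a node is not a prefix of $s^*$, its probability is below $d^{-3}$. The total probability off the chain is therefore at most $\gamma+d^{-2}\le2/d^2$. $\blacksquare$

### B.5 Proof of Lemma 5

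We drop the component index. Let $\mathbf g_t=\nabla f_t(\mathbf y_t)$, $\mathbf g_0=\mathbf 0$ and $\boldsymbol\delta_t=\mathbf g_t-\mathbf g_{t-1}$. Starting from any $\hat{\mathbf y}_1\in\mathcal X$, the learner computes

$$\mathbf y_t=\Pi_{\mathcal X}\big(\hat{\mathbf y}_t-\eta_t(\mathbf g_{t-1}+\mathbf p_t)\big),\qquad\hat{\mathbf y}_{t+1}=\Pi_{\mathcal X}\big(\hat{\mathbf y}_t-\eta_t(\mathbf g_t+\mathbf p_t)\big).$$

Projection is nonexpansive, so $\|\mathbf y_t-\hat{\mathbf y}_{t+1}\|\le\eta_t\|\boldsymbol\delta_t\|$. Adding the optimality conditions of the two projections gives the standard inequality [Chiang et al., 2012; Wang et al., 2024, Lemma 1]

$$\langle\mathbf g_t+\mathbf p_t,\mathbf y_t-\mathbf u\rangle\le\eta_t\|\boldsymbol\delta_t\|^2+\frac{\|\mathbf u-\hat{\mathbf y}_t\|^2-\|\mathbf u-\hat{\mathbf y}_{t+1}\|^2-\|\mathbf y_t-\hat{\mathbf y}_t\|^2-\|\mathbf y_t-\hat{\mathbf y}_{t+1}\|^2}{2\eta_t}.\tag{15}$$

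The tilt does not appear on the right. We have $\|\boldsymbol\delta_1\|\le G$. For $t\ge2$, splitting $\boldsymbol\delta_t$ into four differences gives

$$\|\boldsymbol\delta_t\|^2\le4\|\mathbf g_t-\nabla F_t(\mathbf y_t)\|^2+4H^2\|\mathbf y_t-\mathbf y_{t-1}\|^2+4\Sigma_t^2+4\|\mathbf g_{t-1}-\nabla F_{t-1}(\mathbf y_{t-1})\|^2.\tag{16}$$

Let $S=\sum_{t\ge2}\|\mathbf y_t-\mathbf y_{t-1}\|^2$ and $\bar V=\sum_t\|\boldsymbol\delta_t\|^2$.

**Convex case.** Choose $\eta_t=D\big(H^2D^2+4G^2+\sum_{\tau<t}\|\boldsymbol\delta_\tau\|^2\big)^{-1/2}$. Then $\sum_t\eta_t\|\boldsymbol\delta_t\|^2\le2D\sqrt{\bar V}$ and $1/\eta_t\ge H$. By the convexity of $F_t$ and (15), the expected tilted regret is at most

$$\tfrac52D\sqrt{H^2D^2+4G^2+\mathbb E\bar V}-\tfrac H4\,\mathbb ES.$$

By (16), $\mathbb E\bar V\le G^2+8\sigma_{1:T}^2+4\Sigma_{1:T}^2+4H^2\,\mathbb ES$. The claim follows from $5DH\sqrt{\mathbb ES}-\frac H4\mathbb ES\le25HD^2$.

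**Strongly convex case.** Choose $1/\eta_t=\lambda t/2+\kappa$ with $\kappa=6H+G/D$. Telescoping (15) produces the terms

$$\tfrac\lambda4\|\mathbf u-\hat{\mathbf y}_{t+1}\|^2\le\tfrac\lambda2\|\mathbf u-\mathbf y_t\|^2+\eta_t\|\boldsymbol\delta_t\|^2.$$

Strong convexity cancels the first term on the right. The expected tilted regret is therefore at most

$$\frac{D^2}{2\eta_1}+2\sum_t\eta_t\,\mathbb E\|\boldsymbol\delta_t\|^2-\frac\kappa4\,\mathbb ES.$$

Insert (16). The movement terms cancel because $8H^2\eta_t\le\kappa/4$. Since $\eta_t\le2/(\lambda t)$, $\eta_1\le D/G$ and $\lambda\le H$, the remainder is

$$\mathcal O\big(HD^2+GD+\lambda^{-1}(\sigma_{\max}^2+\Sigma_{\max}^2)\ln(T+1)\big).\qquad\blacksquare$$

### B.6 Proof of Lemma 6

We again drop the component index. On $\mathcal W=A\mathcal X$, define the convex function

$$\rho_t(\mathbf w)=\min\{\langle\mathbf p_t,\mathbf x\rangle:\mathbf x\in\mathcal X,\ A\mathbf x=\mathbf w\}.$$

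Let $\pi_1$ be the uniform distribution on $\mathcal W$ within its affine hull. In round $t$, form $\tilde\pi_t\propto\pi_te^{-\alpha\rho_t}$, and let $\mathbf w_t$ be its mean. Respond with a point $\mathbf y_t$ that attains $\rho_t(\mathbf w_t)$, and then update $\pi_{t+1}\propto\tilde\pi_te^{-\alpha e_t}$.

The function $e^{-\alpha e_t}$ is concave and $e^{\alpha\rho_t}$ is convex. Jensen's inequality therefore gives

$$\mathbb E_{\pi_t}e^{-\alpha(e_t+\rho_t)}=\frac{\mathbb E_{\tilde\pi_t}e^{-\alpha e_t}}{\mathbb E_{\tilde\pi_t}e^{\alpha\rho_t}}\le e^{-\alpha[f_t(\mathbf y_t)+\langle\mathbf p_t,\mathbf y_t\rangle]}.$$

Multiplying over $t$ shows that the total tilted loss is at most

$$-\frac1\alpha\ln\mathbb E_{\pi_1}\exp\Big(-\alpha\sum_t(e_t+\rho_t)\Big).$$

The set $\frac T{T+1}A\mathbf u+\frac1{T+1}\mathcal W$ has $\pi_1$-measure at least $(T+1)^{-k}$. On this set,

$$e_t\le f_t(\mathbf u)+\frac1{\alpha T},\qquad\rho_t\le\langle\mathbf p_t,\mathbf u\rangle+\frac{D\|\mathbf p_t\|}{T+1}.$$

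Restricting the expectation to this set proves the lemma. $\blacksquare$
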